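\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{eg}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Number of Test Functions for Policy Evaluation in Continuous Time and Space: Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many martingale orthogonality conditions are needed to determine the value function of a diffusion within a correctly specified parametric family. We show that no finite number of Markov test functions is enough, even for a single neuron with one parameter in two dimensions. Whatever measurable test functions are chosen, a smooth drift that leaves the state distribution unchanged makes a wrong parameter solve all the conditions exactly. We then find the required number when the unknown part of the drift has mean-square norm at most $B$. For an explicit analytic family with $L$ parameters, it is asymptotic to $(2\log B/\log\log B)^L/L!$. The lower bound holds even when the reward is known, and the upper bound is attained by higher-order parameter derivatives of the approximator. In contrast, $L$ eligibility traces that decay at the discount rate identify both families under every drift considered. We extend the impossibility result to short traces, fine time grids, and finite horizons.
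\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Continuous time and space, policy evaluation, martingale orthogonality, test functions, identification, lower bounds.}

\section{Introduction}

Policy evaluation (PE) is the task of finding the value function of a fixed policy when the dynamics can be sampled but are not known. For diffusions, \citet{JZ} characterize the value function by a martingale property and derive two methods from it. One minimizes a martingale loss over whole trajectories. The other requires the increments of the candidate martingale to be orthogonal to test functions, and yields continuous-time temporal difference (TD) algorithms such as CTD($\lambda$), CLSTD and CGTD. Apart from CTD($\lambda$) with $\lambda>0$, these algorithms use \emph{Markov} test functions, which depend on the trajectory only through its current state.

There is a gap between the second method and its justification. The martingale property is equivalent to infinitely many orthogonality conditions, while an algorithm imposes finitely many. \citet[Section 4.2]{JZ} point out that $L$ parameters call for at least $L$ equations, and they leave the best choice of test functions open. The gap is still present in recent work. For instance, \citet{ZLZ} list unique identification by the selected conditions as a requirement for the learned critic to be correct. Can this requirement be met by a good choice of test functions, made without knowing the drift? If so, how many are needed?

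The known positive results rely on linearity, convexity, or an infinite test class. A linear family can be tested against its own basis \citep{TVR}. For elliptic diffusions, \citet{MZ} and \citet{Mou25} obtain approximation and statistical guarantees in this way, and \citet{Mou26} treats convex classes. \citet{ZW} allow general test classes, among them the class of all differences of candidates. The known negative results concern particular test functions. With the gradient as test function, nonlinear TD can diverge \citep{TVR}, which is tied to irreversibility of the dynamics \citep{Oll,BB}. The closest precedent for our question is due to \citet{DL}, who give nonlinear regression models in which even the efficient instruments fail to identify the parameter. We are not aware of an earlier lower bound for PE that exceeds the parameter count and applies to every choice of Markov test functions.

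This paper provides such bounds. We perturb the drift by vector fields that preserve the stationary law, a device familiar from the study of nonreversible samplers \citep{HHS}. These fields do not affect the mean-square value error of any candidate, so the underlying regression problem stays the same. They do move the orthogonality conditions, and a test function can withstand them only by following the level sets of the unknown value error. Our contributions are the following.
\begin{enumerate}
\item[(i)] For one $\tanh$ neuron with one parameter and a two-dimensional state, every finite set of Markov test functions admits exact spurious solutions (Theorem \ref{thm:neuron}). The test functions may be discontinuous and may depend arbitrarily on the candidate. One eligibility trace identifies the same family.
\item[(ii)] Under a bound $B$ on the perturbation, we determine the smallest sufficient number of Markov test functions for an analytic family with $L$ parameters, including the leading constant (Theorem \ref{thm:count}). The estimates are uniform in $L$. They show that the number exceeds any given power of $L$, for all large $L$, once $B$ is a large enough constant.
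\item[(iii)] The spurious solutions in (i) persist exactly for CTD($\lambda$) with small $\lambda$, for the time-discretized conditions with small mesh, and in the episodic setting (Theorems \ref{thm:short} and \ref{thm:finite}).
\end{enumerate}

Section \ref{sec:setup} sets up the problem. Sections \ref{sec:unbounded} and \ref{sec:bounded} treat drifts without and with a known bound. Section \ref{sec:ext} gives the extensions, and Section \ref{sec:concl} concludes. A summary table and all proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

Let $\gamma$ denote the standard Gaussian measure on $\R^d$, and also its density. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\gamma)$, and $\|\cdot\|_4$ for the norm of $L^4(\gamma)$. A function is \emph{regular} if it is smooth and it and all its derivatives have polynomial growth. Constants $C,C_1,C_2,\dots$ are absolute.

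We work mainly in the discounted setting of \citet[Section 5.1]{JZ}, with discount rate one. The state follows
\begin{equation}\label{eq:sde}
\dd X_t=\big(-X_t+v(X_t)\big)\dd t+\sqrt2\,\dd W_t ,
\end{equation}
with generator $\cL^v=\cL^0+v\cdot\nabla$, where $\cL^0=\Delta-x\cdot\nabla$. The field $v$ is unknown. We call it a \emph{circulation} if it is regular, $\operatorname{div}(\gamma v)=0$, and $x\cdot v(x)$ is bounded. The value function of a reward $r$ is
\[
J(x)=\E\Big[\int_0^\infty \ee^{-t}r(X_t)\dd t\,\Big|\,X_0=x\Big].
\]

Let $\{J^\theta:\theta\in\Theta\subset\R^L\}$ be a family of regular functions. An \emph{environment} is a pair $(\theta^*,v)$ of a parameter and a circulation, with the reward $r=(1-\cL^v)J^{\theta^*}$. Its value function is $J^{\theta^*}$, so the family is always correctly specified. For a candidate $\theta$ we write
\[
e=J^\theta-J^{\theta^*}
\]
for the value error.

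We take $X$ to be stationary with law $\gamma$, indexed by $t\in\R$. The martingale orthogonality condition for a test function $\xi$ is
\begin{equation}\label{eq:orth}
\E\int_0^T\xi_t\big(\dd J^\theta(X_t)+r(X_t)\dd t-J^\theta(X_t)\dd t\big)=0 .
\end{equation}
A function $\eta\in L^4(\gamma)$ gives a \emph{Markov test function} $\xi_t=\eta(X_t)$ and, for $0<\lambda<1$, a \emph{trace}
\begin{equation}\label{eq:trace}
\xi_t=\int_0^\infty\lambda^s\eta(X_{t-s})\dd s .
\end{equation}
The choice $\eta=\partial J^\theta/\partial\theta$ corresponds to CTD(0) and to the stationary form of CTD($\lambda$). We allow any dependence of $\eta$ on $\theta$.

\begin{proposition}\label{prop:basic}
In every environment, \eqref{eq:sde} has a unique nonexplosive solution, $\gamma$ is invariant, and the value function is $J^{\theta^*}$. For $\xi_t=\eta(X_t)$, the left side of \eqref{eq:orth} equals $T\ip{\eta}{(\cL^v-1)e}$. For the trace \eqref{eq:trace} with $\lambda=\ee^{-1}$, it equals $-T\ip{\eta}{e}$.
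\end{proposition}

The last statement is the classical equivalence of full traces and Monte Carlo regression \citep{Sut}.

A finite list of Markov test functions matters only through its span $V\subset L^4(\gamma)$. The candidate solves the corresponding conditions exactly when
\begin{equation}\label{eq:moment}
\ip{\varphi}{(\cL^v-1)e}=0\qquad\text{for all }\varphi\in V .
\end{equation}
We call $\theta$ a \emph{spurious solution} if \eqref{eq:moment} holds and $e\ne0$. Such a candidate is an equilibrium of the expected TD update built from these test functions. It is also a global minimizer of every nonnegative quadratic form in the moments, and so of the CGTD objectives.

\section{Markov Test Functions without a Drift Bound}\label{sec:unbounded}

In this section we describe when a circulation can produce a spurious solution, and then apply the description to a single neuron.

\subsection{The effect of circulation}

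\begin{eg}\label{eg:linear}
{\rm Let $d=2$, $J^\theta(x)=\theta x_1$, and $v(x)=\kappa(x_2,-x_1)$. For the test function $\eta=x_1+\varepsilon x_2$,
\[
\ip{\eta}{(\cL^v-1)e}=(\theta-\theta^*)(\kappa\varepsilon-2).
\]
If $\varepsilon=0$, the condition identifies $\theta^*$ for every $\kappa$. If $\varepsilon\neq0$, every candidate solves it when $\kappa=2/\varepsilon$. Thus a test function that misses the direction of the error by $\varepsilon$ is defeated by a circulation of size about $1/\varepsilon$.}
\end{eg}

We say that $\varphi\in L^1_{\rm loc}(\R^2)$ is \emph{aligned} with $e$ if
\[
\partial_1\varphi\,\partial_2e-\partial_2\varphi\,\partial_1e=0
\]
in the sense of distributions. Constants and smooth functions of $e$ are examples.

\begin{proposition}\label{prop:criterion}
Let $d=2$, and fix $\theta$, $\theta^*$ and a finite-dimensional space $V\subset L^4(\gamma)$. Then \eqref{eq:moment} fails for every compactly supported circulation if and only if $V$ contains a function $\varphi$ that is aligned with $e$ and satisfies $\ip{\varphi}{(\cL^0-1)e}\ne0$.
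\end{proposition}

For a linear family, the span of the basis contains $e$ itself, whatever $\theta^*$ is. For a nonlinear family, one space $V$ must supply an aligned function for each possible $\theta^*$. This is weaker than containing each error, because nonlinear functions of $e$ are also allowed. Hence an infinite-dimensional span of the family does not by itself rule out identification.

\subsection{A single neuron}

Consider the family
\begin{equation}\label{eq:neuron}
J^\theta(x)=\tanh(\omega_\theta\cdot x),\qquad \omega_\theta=(\cos\theta,\sin\theta),\qquad\theta\in[0,\pi/2],\quad x\in\R^2 .
\end{equation}

\begin{theorem}\label{thm:neuron}
For the family \eqref{eq:neuron}, fix any candidate $\theta$ and any finite-dimensional space $V\subset L^4(\gamma)$. For all but countably many $\theta^*$, there is a compactly supported circulation $v$ such that $\theta$ is a spurious solution in the environment $(\theta^*,v)$.
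\end{theorem}

These environments have constant nondegenerate volatility, Lipschitz drift, and a smooth reward of linear growth. They therefore meet the conditions on the coefficients in Assumption 1 of \citet{JZ}. Since almost any $\theta^*$ is allowed, the spurious solution need not be close to the truth.

The regression problem in these environments is easy. The mean-square value error is $\|e\|^2$ for every $v$, and it vanishes only at $\theta^*$. Moreover, $\ip{x_2}{J^\theta}$ is a fixed positive multiple of $\sin\theta$. By Proposition \ref{prop:basic}, the single trace with $\eta=x_2$ and $\lambda=\ee^{-1}$ identifies $\theta^*$ under every circulation.

Theorem \ref{thm:neuron} also gives spurious solutions for every family containing \eqref{eq:neuron}, such as a $\tanh$ network with one hidden layer and $d\geq2$ inputs. For $d>2$, let $v$ act on the first two coordinates, and replace each test function by its conditional expectation given those coordinates.

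\section{Markov Test Functions with a Drift Bound}\label{sec:bounded}

Suppose now that the agent knows $\|v\|\le B$. Example \ref{eg:linear} suggests that the test functions must approximate every possible error to accuracy about $1/B$. In this section we prove this for an explicit family and count the functions required.

\subsection{An analytic family with $L$ parameters}

Let $d=3L+1$ and write the state as $x=(z_0,z,z',y)\in\R\times\R^L\times\R^L\times\R^L$. For $\theta$ in the closed unit ball $\Theta$ of $\R^L$, put
\begin{equation}\label{eq:family}
J^\theta=a(\theta)z_0+K^\theta,\qquad
K^\theta=\ee^{|\theta|^2/2}\big[(\theta\cdot z)\cos(\theta\cdot y)+(\theta\cdot z')\sin(\theta\cdot y)\big].
\end{equation}
Here $a(\theta)$ is the larger root of
\begin{equation}\label{eq:a}
2a^2-10a+(2+|\theta|^2)s^2=0,\qquad s=\|K^\theta\|=|\theta|\ee^{|\theta|^2/2}.
\end{equation}
The discriminant is at least $100-24\ee>0$. Hence $a$ is analytic, $5/2<a\le5$, and $J^0=5z_0$. The term $a(\theta)z_0$ is included so that all members of the family can arise from one reward.

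Since $\ip{z}{J^\theta}=\theta$, the parametrization is injective and nowhere singular. The same identity shows that the $L$ traces with $\eta=z_1,\dots,z_L$ and $\lambda=\ee^{-1}$ identify $\theta^*$ under every circulation.

Write the Taylor expansion of $K^\theta$ as
\[
K^\theta=\sum_{\beta\ne0}\theta^\beta G_\beta ,
\]
where $\beta$ ranges over multi-indices. Let $V_m$ be the span of $z_0$ and the $G_\beta$ with $1\le|\beta|\le m$. Its dimension is
\[
D_m=\binom{L+m}{m}.
\]

\subsection{The number of test functions}

Let $N_L(B)$ be the smallest $N$ with the following property. For each $\theta\in\Theta$ there is a space $V\subset L^4(\gamma)$ of dimension at most $N$ such that $\theta$ is not a spurious solution in any environment with $\|v\|\le B$. The space may depend on both $\theta$ and $B$.

\begin{theorem}\label{thm:count}
There is an absolute constant $C>1$ such that the following hold for the family \eqref{eq:family} and all integers $L,m\ge1$.
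\begin{enumerate}
\item[(i)] If $B\le C^{-m}\sqrt{m!}$, then the test space $V_m$ admits no spurious solution in any environment with $\|v\|\le B$.
\item[(ii)] If $B\ge C^m\sqrt{m!}$ and $\dim V\le(1-2^{-m})(D_m-1)$, then $\theta=0$ is a spurious solution, with $\|e\|\ge1/2$, in some environment with $\|v\|\le B$. The environment can be chosen to have either one of the following properties: (a) $v$ is compactly supported; (b) the reward is $r=10z_0$.
\end{enumerate}
Consequently, for each fixed $L$,
\begin{equation}\label{eq:law}
N_L(B)=\frac{1+o(1)}{L!}\Big(\frac{2\log B}{\log\log B}\Big)^{L}\qquad\text{as }B\to\infty .
\end{equation}
Also, the lower and upper limits of $\log N_L(B)/\log L$ as $L\to\infty$ are both $(2+o(1))\log B/\log\log B$ as $B\to\infty$.
\end{theorem}

Under (a), the coefficients satisfy Assumption 1 of \citet{JZ}. Under (b), the drift is only locally Lipschitz, but the reward, the volatility, and the stationary law are all known in advance. In particular, the lower bound then covers test functions that depend on the currently observed reward.

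The theorem also identifies an asymptotically optimal choice of test functions for this family. CTD(0) uses the first derivatives of the approximator in $\theta$. The space $V_m$ is spanned by $J^0$ and all derivatives at $\theta=0$ up to order $m$, and the right order is about $2\log B/\log\log B$. Thus, to leading order, nothing is better than embedding the family approximately in a linear space and testing against that whole space.

\section{Extensions}\label{sec:ext}

We now return to the single neuron and carry Theorem \ref{thm:neuron} over to other settings of \citet{JZ}.

\subsection{Extension to short traces and time discretization}

With mesh size $\Delta t$, the condition for a Markov test function becomes
\begin{equation}\label{eq:mesh}
\E\Big[\eta(X_0)\Big(J^\theta(X_{\Delta t})-J^\theta(X_0)+(r-J^\theta)(X_0)\Delta t\Big)\Big]=0 .
\end{equation}

\begin{theorem}\label{thm:short}
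For the family \eqref{eq:neuron}, fix $\theta$ and a finite-dimensional space $V\subset L^4(\gamma)$. For all but countably many $\theta^*$, there is $\varepsilon>0$ with the following properties.
\begin{enumerate}
\item[(i)] For each $\lambda\in(0,\varepsilon)$, some compactly supported circulation makes $\theta$ solve \eqref{eq:orth} for the traces \eqref{eq:trace} of all $\eta\in V$.
\item[(ii)] For each $\Delta t\in(0,\varepsilon)$, some compactly supported circulation makes $\theta$ solve \eqref{eq:mesh} for all $\eta\in V$.
\end{enumerate}
\end{theorem}

The circulations in this theorem come from a bounded subset of a fixed finite-dimensional space. They do not grow as $\lambda$ or $\Delta t$ tends to zero.

\subsection{Extension to finite horizon}

For episodic tasks, take the terminal reward $h=0$ and the family $J^\theta(t,x)=(T-t)\tanh(\omega_\theta\cdot x)$, with $\theta\in[0,\pi/2]$. Every candidate satisfies the terminal condition.

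\begin{theorem}\label{thm:finite}
Fix $\theta$ and a continuous function $\eta:[0,T]\times\R^2\to\R^N$ of polynomial growth. For all but countably many $\theta^*$, there are a drift $b\in C_c^\infty((0,T)\times\R^2;\R^2)$ and a bounded smooth reward $r$ with the following properties. The value function of $\dd X_t=b(t,X_t)\dd t+\dd W_t$ is $J^{\theta^*}$. When $X_0=0$, we have $X_t\sim N(0,tI)$ for every $t$, and
\[
\E\int_0^T\eta(t,X_t)\big(\dd J^\theta(t,X_t)+r(t,X_t)\dd t\big)=0 .
\]
\end{theorem}

In these environments $\theta^*$ is the unique minimizer of the martingale loss, because that loss has the same minimizers as the mean-square value error \citep[Theorem 2]{JZ}. No finite system of continuous Markov test functions has the corresponding guarantee.

\section{Conclusions}\label{sec:concl}

The number of parameters does not determine how many orthogonality conditions are needed. With Markov test functions, one parameter can require infinitely many conditions. Under a drift bound, the number for our analytic family is given by \eqref{eq:law}. Traces that decay at the discount rate bring it back to the parameter count in both examples.

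Our lower bounds concern guarantees that hold for all environments in a class at once, so the unfavorable drift depends on the test functions. They do not say that randomly drawn test functions fail in a fixed environment. We also leave open the sharp count for the neuron \eqref{eq:neuron} under a drift bound, and its dependence on $\lambda$ and $\Delta t$.

\appendix
\section*{Appendix A: A Summary of the Bounds}

The table gives the number of test functions needed to exclude spurious solutions.
\begin{center}
\begin{tabular}{llll}
\toprule
Family & Test functions & Circulations & Number needed\\
\midrule
\eqref{eq:neuron} & Markov & all & infinite\\
\eqref{eq:neuron} & traces, $\lambda=\ee^{-1}$ & all & $1$\\
\eqref{eq:family} & Markov & $\|v\|\le B$ & $\sim(2\log B/\log\log B)^L/L!$\\
\eqref{eq:family} & traces, $\lambda=\ee^{-1}$ & all & at most $L$\\
\bottomrule
\end{tabular}
\end{center}

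\section*{Appendix B: Proofs of Statements}

We use four published results.
\begin{enumerate}
\item[(F1)] If the martingale problem for a diffusion operator $\cL$ with continuous coefficients is well posed, and a probability measure $\mu$ satisfies $\int\cL f\,\dd\mu=0$ for all $f\in C_c^\infty$, then $\mu$ is invariant \citep[Theorem 4.9.17]{EK}.
\item[(F2)] A polynomial $P$ of degree at most $n$ satisfies $\|P\|_4\le3^{n/2}\|P\|$ \citep[Chapter 5]{Jan}. By Minkowski's inequality this also holds for vector-valued $P$.
\item[(F3)] If a polynomial of degree at most $m$ is bounded by $\delta$ on $[-1,1]$, then it is bounded by $(2|\zeta|+1)^m\delta$ at $\zeta\in\mathbb C$. This follows from Bernstein's inequality \citep[Chapter 4]{DVL}. Taking inner products extends it to Hilbert-valued polynomials.
\item[(F4)] For $\zeta$ uniform on the unit sphere of $\mathbb C^L$, the monomials $\zeta^\beta$ are orthogonal and $\E|\zeta^\beta|^2=(L-1)!\,\beta!/(L-1+|\beta|)!$ \citep[Section 1.4]{Rud}.
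\end{enumerate}

\subsection*{Proof of Proposition \ref{prop:basic}}

\begin{proof}
The drift is locally Lipschitz. Since $x\cdot v$ is bounded, $\cL^v|x|^{2p}$ is bounded above for each integer $p\ge1$. So the solution is unique and nonexplosive, and its even moments grow at most linearly in time. Invariance follows from $\operatorname{div}(\gamma v)=0$ and (F1). For regular $f$, It\^o's formula now gives
\begin{equation}\label{eq:resolvent}
f(x)=\E\Big[\int_0^\infty\ee^{-t}(1-\cL^v)f(X_t)\dd t\,\Big|\,X_0=x\Big].
\end{equation}
Taking $f=J^{\theta^*}$ identifies the value function.

Put $R=(\cL^v-1)e$. The differential in \eqref{eq:orth} is $R(X_t)\dd t+\sqrt2\,\nabla J^\theta(X_t)\cdot\dd W_t$. The stochastic integral has mean zero, since $\xi_t$ and $\nabla J^\theta(X_t)$ have bounded fourth moments. By stationarity, the left side of \eqref{eq:orth} is $T\,\E[\xi_0R(X_0)]$. This gives the Markov formula. For a trace it equals
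\begin{equation}\label{eq:tracemoment}
T\int_0^\infty\lambda^t\,\E[\eta(X_0)R(X_t)]\dd t .
\end{equation}
When $\lambda=\ee^{-1}$, apply \eqref{eq:resolvent} with $f=e$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:criterion}}

\begin{proof}
The compactly supported circulations in the plane are the fields $v=\gamma^{-1}(\partial_2\psi,-\partial_1\psi)$ with $\psi\in C_c^\infty$. For such a field,
\begin{equation}\label{eq:bracket}
\ip{\varphi}{v\cdot\nabla e}=\int\varphi\,(\partial_2\psi\,\partial_1e-\partial_1\psi\,\partial_2e)\dd x .
\end{equation}
This is the distribution $\partial_1\varphi\,\partial_2e-\partial_2\varphi\,\partial_1e$ applied to $\psi$. As $\psi$ varies, these functionals of $\varphi$ form a linear subspace of the dual of $V$. Its annihilator is the set of aligned functions in $V$. Condition \eqref{eq:moment} can be met exactly when this subspace contains $\varphi\mapsto-\ip{\varphi}{(\cL^0-1)e}$. Since $V$ is finite-dimensional, that happens exactly when the latter functional vanishes on the annihilator.
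\end{proof}

\subsection*{Proof of Theorem \ref{thm:neuron}}

We begin with two lemmas. For a unit vector $\omega\in\R^2$, write $m_\omega(x)=\cosh^2(\omega\cdot x)$.

\begin{lemma}\label{lem:mult}
Let $\mathcal W$ be a finite-dimensional space of distributions on $\R^2$. There are at most countably many unit vectors $\omega$ for which some $S\in\mathcal W$ has uncountable support and satisfies $m_\omega S\in\mathcal W$.
\end{lemma}

\begin{proof}
Suppose there is an uncountable set $\Omega$ of such vectors, and choose a distribution $S_\omega$ for each. The pairs $(S_\omega,m_\omega S_\omega)$ lie in $\mathcal W\times\mathcal W$. Replace $\Omega$ by an uncountable subset for which the span of the pairs has the least possible dimension $n\geq1$. Choose $\omega_1,\dots,\omega_n\in\Omega$ whose pairs form a basis, and let $c(\omega)\in\R^n$ be the coordinates of the pair indexed by $\omega$. By minimality, each proper linear subspace of $\R^n$ contains $c(\omega)$ for only countably many $\omega$.

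Comparing the two components of each pair gives
\[
\sum_{i=1}^nc_i(\omega)(m_\omega-m_{\omega_i})S_{\omega_i}=0,\qquad\omega\in\Omega .
\]
Fix $x$ in the support of $S_{\omega_1}$. The vectors $\big(c_i(\omega)(m_\omega(x)-m_{\omega_i}(x))\big)_{i\le n}$, for $\omega\in\Omega$, cannot span $\R^n$. Otherwise $n$ of the displayed equations would have a smooth coefficient matrix that is invertible near $x$, and $S_{\omega_1}$ would vanish near $x$. Hence some $t(x)\in\R^n\setminus\{0\}$ is orthogonal to all these vectors. For all but countably many $\omega\in\Omega$ we have $c(\omega)\cdot t(x)\ne0$, and then
\begin{equation}\label{eq:rational}
m_\omega(x)=\frac{\sum_ic_i(\omega)\,m_{\omega_i}(x)\,t_i(x)}{\sum_ic_i(\omega)\,t_i(x)} .
\end{equation}

The support is uncountable, so it contains points $x^0,\dots,x^n$ that are linearly independent over $\mathbb Q$. At these points the right sides of \eqref{eq:rational} are $n+1$ rational functions of the $n$ variables $c_i$. They are therefore algebraically dependent. So there is a nonzero polynomial $P$ with
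\[
P\big(m_\omega(x^0),\dots,m_\omega(x^n)\big)=0
\]
for uncountably many $\omega$.

Now $m_\omega(x^k)=(w_k+2+w_k^{-1})/4$ with $w_k=\exp(2\omega\cdot x^k)$. This substitution turns $P$ into a nonzero Laurent polynomial in $w_0,\dots,w_n$. By the rational independence of the points, we obtain a nonempty finite relation
\[
\sum_\nu b_\nu\exp(\omega\cdot\nu)=0
\]
with distinct $\nu\in\R^2$ and nonzero $b_\nu$, valid for uncountably many $\omega$.

Identify $\R^2$ with $\mathbb C$. On the unit circle, $\omega\cdot\nu=(\omega\bar\nu+\nu/\omega)/2$. With this expression, the relation extends to all $\omega\in\mathbb C\setminus\{0\}$ by the identity theorem. Let $\omega\to\infty$ along a ray on which the numbers $\operatorname{Re}(\omega\bar\nu)$ are distinct. One term then dominates all the others, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:aligned}
For the family \eqref{eq:neuron}, fix $\theta$ and a finite-dimensional space $V\subset L^1_{\rm loc}(\R^2)$. For all but countably many $\theta^*$, every function in $V$ aligned with $e$ is constant.
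\end{lemma}

\begin{proof}
Write $u=\omega_\theta$ and $\omega=\omega_{\theta^*}$, where $\theta^*\ne\theta$. For a vector $w$, let $\mathcal D_w=w_2\partial_1-w_1\partial_2$. Since $\nabla e=u/m_u-\omega/m_\omega$, alignment means
\begin{equation}\label{eq:aligned}
m_\omega\,\mathcal D_u\varphi=m_u\,\mathcal D_\omega\varphi .
\end{equation}
Let $\varphi\in V$ be aligned and nonconstant, and put $S=\mathcal D_u\varphi$. If $S=0$, then \eqref{eq:aligned} gives $\mathcal D_\omega\varphi=0$ as well, and $\varphi$ would be constant. So $S\ne0$.

We claim that $S$ has uncountable support. Rotate the coordinates so that $S=\partial_2\varphi$, and suppose the support is countable. For each $k$, the projection of $\operatorname{supp}S\cap(\R\times[-k,k])$ on the first axis is closed and countable. Above each complementary interval, $\varphi$ is almost everywhere independent of $x_2\in(-k,k)$. These intervals have full measure, so $S=0$ on $\R\times(-k,k)$. As $k$ is arbitrary, this contradicts $S\neq0$.

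By \eqref{eq:aligned}, both $S$ and $m_\omega S$ belong to
\[
\mathcal W=\partial_1V+\partial_2V+m_u\partial_1V+m_u\partial_2V .
\]
This space is finite-dimensional and does not depend on $\omega$. Lemma \ref{lem:mult} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neuron}]
Take $\theta^*\ne\theta$ outside the exceptional set of Lemma \ref{lem:aligned}. The only aligned functions in $V$ are constants. Since $e$ is odd, $\ip{1}{(\cL^0-1)e}=-\int e\,\dd\gamma=0$. Proposition \ref{prop:criterion} gives the required circulation.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:count}}

The generating function of the Hermite polynomials is
\[
\exp(\ii\theta\cdot y+|\theta|^2/2)=\sum_\alpha\ii^{|\alpha|}\theta^\alpha\mathrm{He}_\alpha(y)/\alpha! .
\]
Multiply by $\theta\cdot(z-\ii z')$ and take real parts. With $1_j$ denoting the $j$th unit multi-index, this gives
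\[
G_\beta=\sum_{j:\beta_j\ge1}\operatorname{Re}\big[\ii^{|\beta|-1}(z_j-\ii z_j')\big]\frac{\mathrm{He}_{\beta-1_j}(y)}{(\beta-1_j)!}.
\]
Each real part is one of $\pm z_j,\pm z_j'$. Hence the $G_\beta$ are mutually orthogonal, $G_\beta$ is a combination of Hermite polynomials of degree exactly $|\beta|$, and
\begin{equation}\label{eq:Gnorm}
\|G_\beta\|^2=|\beta|/\beta! .
\end{equation}

The upper bound uses the energy argument that is standard for linear families \citep{TVR,MZ}.

\begin{proof}[Proof of Theorem \ref{thm:count}(i)]
Let $\theta\ne\theta^*$. Write $e=p+q$, where $p$ is the part of Hermite degree at most $m$. Then $p\in V_m$. Its linear part contains $(\theta-\theta^*)\cdot z$, so $\|\nabla p\|\ge|\theta-\theta^*|$.

Let $K_n^\theta=\sum_{|\beta|=n}\theta^\beta G_\beta$. By \eqref{eq:Gnorm}, $\ip{K_n^\theta}{K_n^{\theta^*}}=(\theta\cdot\theta^*)^n/(n-1)!$, and therefore
\[
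\|K_n^\theta-K_n^{\theta^*}\|=\frac{|\theta^{\otimes n}-(\theta^*)^{\otimes n}|}{\sqrt{(n-1)!}}\le\frac{n\,|\theta-\theta^*|}{\sqrt{(n-1)!}} .
\]
Use (F2), $n\le2^n$, and $(n-1)!\ge m!\,(n-1-m)!$, and sum over $n>m$. This gives
\[
\|q\|_4\le C_1(2\sqrt3)^m\,|\theta-\theta^*|/\sqrt{m!} .
\]

Because $\operatorname{div}(\gamma v)=0$, the operator $v\cdot\nabla$ is antisymmetric on regular functions. Also, $\cL^0$ preserves Hermite degrees. By H\"older's inequality and (F2),
\begin{align*}
\ip{p}{(1-\cL^v)e}&=\|p\|^2+\|\nabla p\|^2+\ip{q}{v\cdot\nabla p}\\
&\ge\|\nabla p\|\big(\|\nabla p\|-3^{m/2}B\|q\|_4\big)\\
&\ge\|\nabla p\|\,|\theta-\theta^*|\big(1-C_16^mB/\sqrt{m!}\big).
\end{align*}
For $C$ large this is positive, so \eqref{eq:moment} fails.
\end{proof}

The lower bound requires three lemmas. The first is a separation argument. For a linear space $\mathcal S$ of circulations and $\varphi\in L^4(\gamma)$, put
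\[
[\varphi]_{\mathcal S}=\sup\{\ip{\varphi}{v\cdot\nabla e}:v\in\mathcal S,\ \|v\|\le1\}.
\]
By H\"older's inequality, the functional $v\mapsto\ip{\varphi}{v\cdot\nabla e}$ is continuous in $L^2(\gamma)$.

\begin{lemma}\label{lem:sep}
Let $V\subset L^4(\gamma)$ be finite-dimensional, $R\in L^2(\gamma)$, and $b>0$. Suppose that no $v\in\mathcal S$ with $\|v\|\le b$ makes $R+v\cdot\nabla e$ orthogonal to $V$. Then some $\varphi\in V$ satisfies $\ip{\varphi}{R}\ne0$ and $|\ip{\varphi}{R}|\ge b\,[\varphi]_{\mathcal S}$.
\end{lemma}

\begin{proof}
Let $\eta=(\eta_1,\dots,\eta_N)$ be a basis of $V$. The set
\[
\Gamma=\{\ip{\eta}{v\cdot\nabla e}:v\in\mathcal S,\ \|v\|\le b\}\subset\R^N
\]
is convex and symmetric, and it does not contain $\mu=-\ip{\eta}{R}$. If $\mu\notin\operatorname{span}\Gamma$, choose $c\perp\Gamma$ with $c\cdot\mu\ne0$. Otherwise, separation within $\operatorname{span}\Gamma$ gives a nonzero $c$ in that space with $c\cdot\mu\ge\sup_{g\in\Gamma}c\cdot g>0$. In both cases take $\varphi=c\cdot\eta$.
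\end{proof}

The second lemma is the main step. Write $Z=(z_0,z,z')\in\R^{2L+1}$ and define
\[
H=\{h(y)\cdot Z:\ h\text{ is square integrable}\},\qquad H_0=\{F\in H:\ip{F}{z_0}=0\}.
\]
These are closed subspaces of $L^2(\gamma)$ that do not depend on any parameter. A bar denotes orthogonal projection onto $H_0$.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $C_2$ with the following property. Let the candidate be $\theta=0$, let $V$ be finite-dimensional, and let $1/2\le|\theta^*|\le1$ and $B\ge C_2$. Fix one of the properties (a), (b) in Theorem \ref{thm:count}. If \eqref{eq:moment} fails in every environment $(\theta^*,v)$ that has this property and satisfies $\|v\|\le B$, then
\[
\dist(K^{\theta^*},\bar V)\le C_2/B .
\]
\end{lemma}

\begin{proof}
Let $a,s$ be the quantities in \eqref{eq:a} at $\theta^*$. Put $\varrho=(a^2+s^2)^{1/2}$, $u=\theta^*/|\theta^*|$ and $\tau=\theta^*\cdot y$. Then $1/2\le s\le2$ and $2\le\varrho\le6$. We have $J^{\theta^*}=f(y)\cdot Z$, where
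\[
f=(a,\ su\cos\tau,\ su\sin\tau),\qquad|f|=\varrho .
\]

\emph{Step 1: a circulation with reward $10z_0$.} Let
\[
g=2f-\Delta f+(y\cdot\nabla)f-(10,0,0),
\]
so that $(1-\cL^0)J^{\theta^*}-10z_0=g\cdot Z$. By \eqref{eq:a},
\[
f\cdot g=2\varrho^2+s^2|\theta^*|^2-10a=0 .
\]
Define $v_0$ to have $y$-component zero and $Z$-component
\[
\varrho^{-2}\big((g\cdot Z)f-(f\cdot Z)g\big).
\]
For fixed $y$ this is a skew-symmetric linear function of $Z$. Hence $v_0$ is a circulation, with $x\cdot v_0=0$. Since $v_0\cdot\nabla J^{\theta^*}=g\cdot Z$, the environment $(\theta^*,v_0)$ has reward $10z_0$.

The quantity $|g|$ is at most an absolute multiple of $1+|\tau|$. Thus $\|v_0\|=\sqrt2\,\|g\|/\varrho\le C_3$. The residual of the candidate $J^0=5z_0$ in this environment is
\[
R_0=(\cL^{v_0}-1)e=(\cL^{v_0}-1)(5z_0)+10z_0=5\,v_0\cdot\nabla z_0 .
\]
It belongs to $H$, and its coefficient of $z_0$ vanishes by skew-symmetry. So $R_0\in H_0$ and $\|R_0\|\le5C_3$.

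\emph{Step 2: a test function that is insensitive to circulation.} Let $\mathcal C$ be the space of compactly supported circulations, and let
\[
\mathcal T=\{v\in\mathcal C:v\cdot\nabla J^{\theta^*}=0\}.
\]
Assume $B\ge2C_3$. We claim that some $\varphi\in V$ satisfies
\begin{equation}\label{eq:dual}
\ip{\varphi}{R_0}\ne0,\qquad|\ip{\varphi}{R_0}|\ge\tfrac12B\,[\varphi]_{\mathcal T}.
\end{equation}

In case (b), adding an element of $\mathcal T$ to $v_0$ does not change the reward. So the claim follows from Lemma \ref{lem:sep} with $R=R_0$, $\mathcal S=\mathcal T$ and $b=B/2$.

In case (a), apply Lemma \ref{lem:sep} with $R=(\cL^0-1)e=R_0-v_0\cdot\nabla e$, $\mathcal S=\mathcal C$ and $b=B$. Since $x\cdot v_0=0$, smooth radial cutoffs of $v_0$ belong to $\mathcal C$, and they converge to $v_0$ in $L^2(\gamma)$. Therefore
\[
|\ip{\varphi}{v_0\cdot\nabla e}|\le C_3[\varphi]_{\mathcal C}\le\tfrac12|\ip{\varphi}{R}| .
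\]
Hence $|\ip{\varphi}{R_0}|\ge\frac12|\ip{\varphi}{R}|$. This gives \eqref{eq:dual}, because $\mathcal T\subset\mathcal C$.

\emph{Step 3: circulations with a prescribed effect.} Put
\[
k=(u\cdot z)\cos\tau+(u\cdot z')\sin\tau=K^{\theta^*}/s ,
\]
and introduce the coordinates
\[
Y_1=\frac{az_0+sk}{\varrho},\qquad Y_2=\frac{ak-sz_0}{\varrho},\qquad Y_3=-(u\cdot z)\sin\tau+(u\cdot z')\cos\tau .
\]
Let $Y_4,\dots,Y_{2L+1}$ be the coordinates of $z$ and $z'$ along a fixed orthonormal basis of $u^\perp$. For each $y$, the map $Z\mapsto Y$ is orthogonal. So $(Z,y)\mapsto(Y,y)$ is a diffeomorphism that preserves $\gamma$, and it preserves the condition $\operatorname{div}(\gamma v)=0$.

Denote the components of a field $v$ in the new coordinates by $(w_Y,w_y)$, with $w_Y=(w_1,\dots,w_{2L+1})$. At fixed $Y$, the derivative of $Z$ in $\tau$ has length $(k^2+Y_3^2)^{1/2}$, where $k=(sY_1+aY_2)/\varrho$. Hence
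\begin{equation}\label{eq:pullback}
|v|\le|w_Y|+(1+|Y_1|+|Y_2|+|Y_3|)\,|w_y| .
\end{equation}
Moreover $J^{\theta^*}=\varrho Y_1$ and $z_0=(aY_1-sY_2)/\varrho$. Thus, whenever $w_1=0$,
\begin{equation}\label{eq:effect}
v\cdot\nabla J^{\theta^*}=0,\qquad v\cdot\nabla e=-\frac{5s}{\varrho}\,w_2 .
\end{equation}

Take $F=\sum_ih_i(y)Y_i$, where the $h_i$ are polynomials and $h_1,h_2$ have Gaussian mean zero. Such functions are dense in the orthogonal complement of $\operatorname{span}\{Y_1,Y_2\}=\operatorname{span}\{z_0,k\}$ in $H$. This is also the orthogonal complement of $k$ in $H_0$.

Write $\delta_i=\partial_{Y_i}-Y_i$, and $\delta_yA=\operatorname{div}_yA-y\cdot A$ for an $\R^L$-valued function $A$. For $i=1,2$, let $h_{i,n}$ be the part of $h_i$ of Hermite degree $n$, and put $A_i=-\sum_{n\ge1}\nabla h_{i,n}/n$. Then $\delta_yA_i=h_i$ and $\|A_i\|\le\|h_i\|$. Define
\[
\psi_i=-h_i\quad(i\ge3),\qquad\psi_y=Y_1A_1+Y_2A_2,
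\]
and
\begin{equation}\label{eq:stream}
w_1=0,\qquad w_2=\sum_{i\ge3}\delta_i\psi_i+\delta_y\psi_y,\qquad w_i=-\delta_2\psi_i\ \ (i\ge3),\qquad w_y=-\delta_2\psi_y .
\end{equation}
The operators $\delta$ commute, so \eqref{eq:stream} gives $\operatorname{div}(\gamma v)=0$ for any smooth $\psi$. For our choice,
\[
w_2=F,\qquad w_i=-Y_2h_i\ \ (i\ge3),\qquad w_y=Y_1Y_2A_1+(Y_2^2-1)A_2 .
\]
Under $\gamma$, the vectors $Y$ and $y$ are independent standard Gaussians, and $\|F\|^2=\sum_i\|h_i\|^2$. So \eqref{eq:pullback} gives $\|v\|\le C_4\|F\|$, with $C_4$ independent of $L$.

Now multiply every $\psi$ in \eqref{eq:stream} by $\chi((Y,y)/n)$, where $\chi\in C_c^\infty$ equals one near the origin. The resulting fields belong to $\mathcal T$. They converge to $v$ in $L^2(\gamma)$ as $n\to\infty$, by dominated convergence. With \eqref{eq:effect}, this gives
\[
\frac{5s}{\varrho}|\ip{\varphi}{F}|\le C_4\|F\|\,[\varphi]_{\mathcal T}.
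\]
Taking the supremum over $F$, we obtain
\begin{equation}\label{eq:close}
\dist(\bar\varphi,\R k)\le C_5[\varphi]_{\mathcal T}.
\end{equation}

\emph{Step 4: conclusion.} Since $R_0\in H_0$, \eqref{eq:dual} shows that $\bar\varphi\ne0$. Normalize $\|\bar\varphi\|=1$. Then \eqref{eq:dual} and \eqref{eq:close} give $\dist(\bar\varphi,\R k)\le10C_3C_5/B$. Both $k$ and $\bar\varphi$ are unit vectors, so $\dist(k,\R\bar\varphi)=\dist(\bar\varphi,\R k)$. The lemma follows because $K^{\theta^*}=sk$ and $s\le2$.
\end{proof}

The third lemma bounds a Kolmogorov width from below. Averaging over the parameter is a standard way to do this \citep{Pin}. We average over complex parameters, which keeps the constants independent of $L$.

\begin{lemma}\label{lem:width}
Let $U\subset L^2(\gamma)$ be a subspace with $\dim U\le(1-2^{-m})(D_m-1)$. Then some $\theta$ with $1/2\le|\theta|\le1$ satisfies $\dist(K^\theta,U)\ge30^{-m}/\sqrt{m!}$.
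\end{lemma}

\begin{proof}
Let $E$ be the span of the $G_\beta$ with $1\le|\beta|\le m$, and let $M=\dim E=D_m-1$. Let $\Pi$ be the orthogonal projection onto $E\cap U^\perp$. Its rank is at least $2^{-m}M$. Put
\[
Q(\theta)=\Pi K^\theta=\sum_{1\le|\beta|\le m}\theta^\beta\,\Pi G_\beta,\qquad\delta=\max_{1/2\le|\theta|\le1}\dist(K^\theta,U).
\]
Then $\|Q(\theta)\|\le\delta$ for $1/2\le|\theta|\le1$.

Apply (F3) on each ray, in the variable $4|\theta|-3$. This gives $\|Q\|\le7^m\delta$ on the real ball of radius $\sqrt2$. For a complex unit vector $\zeta=\zeta'+\ii\zeta''$, apply (F3) to $t\mapsto Q(\zeta'+t\zeta'')$ at $t=\ii$. This gives $\|Q(\zeta)\|\le21^m\delta$.

Let $\hat G_\beta=G_\beta/\|G_\beta\|$. By (F4) and \eqref{eq:Gnorm},
\[
21^{2m}\delta^2\ge\E\|Q(\zeta)\|^2=\sum_{n=1}^m\frac{n}{n!\binom{L-1+n}{n}}\sum_{|\beta|=n}\|\Pi\hat G_\beta\|^2\ge\frac{\operatorname{rank}\Pi}{m!\,M}\ge\frac{2^{-m}}{m!}.
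\]
Here we used $\binom{L-1+n}{n}\le M$ and the fact that the $\hat G_\beta$ form an orthonormal basis of $E$. Finally, $21\sqrt2<30$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(ii) and of the asymptotics]
Choose $\theta^*$ by Lemma \ref{lem:width} with $U=\bar V$. If $C$ is large, then $B\ge C^m\sqrt{m!}$ implies $B\ge C_2$ and $C_2/B<30^{-m}/\sqrt{m!}$. The conclusion of Lemma \ref{lem:rigid} is then false. So, for each of (a) and (b), some environment with that property and $\|v\|\le B$ satisfies \eqref{eq:moment}. In it, $\|e\|\ge\|K^{\theta^*}\|\ge1/2$.

For large $B$, let $m_+$ be the smallest integer satisfying the hypothesis on $B$ in (i), and let $m_-$ be the largest satisfying the one in (ii). Then
\[
(1-2^{-m_-})(D_{m_-}-1)<N_L(B)\le D_{m_+}.
\]
By Stirling's formula, $\log(C^{\pm m}\sqrt{m!})=(\frac12+o(1))m\log m$. Hence $m_\pm=(2+o(1))\log B/\log\log B$, and neither depends on $L$. It remains to note that $D_m\sim m^L/L!$ for fixed $L$, and $D_m\sim L^m/m!$ for fixed $m$.
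\end{proof}

\subsection*{Proof of Theorem \ref{thm:short}}

\begin{proof}
Take $\theta^*\neq\theta$ outside the exceptional set of Lemma \ref{lem:aligned}. Both kinds of conditions are linear in $\eta$. Both hold for constant $\eta$, by stationarity and $\int e\,\dd\gamma=0$. So it suffices to treat a vector $\eta=(\eta_1,\dots,\eta_N)$ whose components are linearly independent modulo constants.

No nontrivial combination of these components is aligned with $e$. By \eqref{eq:bracket}, the map $v\mapsto\ip{\eta}{v\cdot\nabla e}$ sends the compactly supported circulations onto $\R^N$. Hence there is an affine family of such circulations $v(c)$, $c\in\R^N$, with
\[
\ip{\eta}{(\cL^{v(c)}-1)e}=c .
\]
Up to a positive factor, each of the two moment vectors equals $c+\Phi(c)$, where
\[
\Phi(c)=\int_0^\infty\E\big[\eta(X_0)\big(U_c(X_t)-U_c(X_0)\big)\big]\,\mu(\dd t)
\]
and $X$ is driven by $v(c)$. For traces, \eqref{eq:tracemoment} gives this with $U_c=(\cL^{v(c)}-1)e$ and $\mu$ exponential with mean $1/\log(1/\lambda)$. For \eqref{eq:mesh}, Dynkin's formula gives it with $U_c=\cL^{v(c)}J^\theta$ and $\mu$ uniform on $[0,\Delta t]$.

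By Dynkin's formula and stationarity, the integrand has norm at most $t\,\|\eta\|\,\|\cL^{v(c)}U_c\|$. This is at most a constant times $t$, uniformly over $|c|\le1$. So $|\Phi|\le1$ on the unit ball once the mean of $\mu$ is small enough.

Couple the processes through the same $X_0$ and $W$. By Gronwall's inequality, for each $t$ the state $X_t$ is Lipschitz in $c$ on the unit ball, with a deterministic constant. Dominated convergence then shows that $\Phi$ is continuous. Brouwer's theorem gives $c$ with $|c|\le1$ and $c=-\Phi(c)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Let $p_t$ be the density of $N(0,tI)$. For $\psi\in C_c^\infty((0,T)\times\R^2)$, put
\[
b=p_t^{-1}(\partial_2\psi,-\partial_1\psi),\qquad r=-(\partial_t+\tfrac12\Delta+b\cdot\nabla)J^{\theta^*}.
\]
The reward is bounded and smooth, and $J^{\theta^*}$ is the value function by It\^o's formula.

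For $g\in C_c^\infty$, the function $u(s,x)=\E[g(X_t)\mid X_s=x]$ solves the backward equation and has bounded derivatives. Since $\operatorname{div}(p_sb)=0$,
\[
\frac{\dd}{\dd s}\int u\,p_s\,\dd x=-\int(b\cdot\nabla u)\,p_s\,\dd x=0 .
\]
Hence $\E g(X_t)=u(0,0)=\int g\,p_t\,\dd x$, so $X_t$ has density $p_t$. The moment vector is therefore
\[
\iint\eta\,(\partial_te+\tfrac12\Delta e)\,p_t\,\dd x\,\dd t+\iint\eta\,(\partial_2\psi\,\partial_1e-\partial_1\psi\,\partial_2e)\,\dd x\,\dd t .
\]
As $\psi$ varies, the second term ranges over a linear subspace of $\R^N$. It suffices to show that each $c$ orthogonal to this subspace is orthogonal to the first term.

For such $c$, continuity shows that $c\cdot\eta(t,\cdot)$ is aligned with $e(t,\cdot)$ at every $t\in(0,T)$. Apply Lemma \ref{lem:aligned} to the span of the components of $\eta(t,\cdot)$ at each rational $t\in(0,T)$. This excludes only countably many $\theta^*$. For all other $\theta^*$, the function $c\cdot\eta(t,\cdot)$ is constant at rational times, and by continuity at all times. Since $\partial_te+\frac12\Delta e$ is odd in $x$, the first term is orthogonal to $c$.
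\end{proof}

\end{document}
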